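\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\join}{\mathit{Join}}
\newcommand{\summit}{\mathrm{summit}}
\newcommand{\sigp}{\mathrm{sigpath}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\cand}{\mathit{Cand}}
\newcommand{\ttt}{\texttt}

\title{Parallel Acyclic Joins with Optimal Leading Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu (PODS'21) and Tao (ICDT'22) showed that $p$ machines can compute an acyclic join on relations of at most $N$ tuples with load $O(N/p^{1/\rho})$, where $\rho$ is the size of a smallest edge cover. We determine the optimal worst-case constant in this bound for every fixed acyclic hypergraph with $\rho \ge 2$. We count the tuples that a machine receives over all rounds, treat values as indivisible, and let $p \to \infty$ with $p \le N^{1-\epsilon}$. If the machines only have to produce the result, the constant is $\rho$, the same as for the cartesian product of $\rho$ relations. If a machine must also hold the input tuples behind each result it reports, as tuple-based algorithms do, the constant is $\rho\,\Delta^{1/\rho}$, where $\Delta$ is a hypergraph parameter that we call the \emph{splitting number}. Both constants are attained deterministically, in a number of rounds that does not depend on the query.
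\end{abstract}

\noindent\textbf{Keywords:} Acyclic Joins, Edge Covers, MPC Algorithms, Communication Lower Bounds.

\section{Introduction}

An edge cover of a join is a set of relations that together contain all the attributes. Every result tuple is assembled from one tuple of each of these relations, and the other relations can only reject such combinations. For acyclic joins, Hu \cite{h21} proved that the size $\rho$ of a smallest edge cover dictates the worst-case cost of parallel evaluation. Tao \cite{t22} then gave a precise account of how the other relations are paid for: each member of a ``canonical'' edge cover is charged for all the relations on its ``signature path'' in the join tree.

This paper asks whether that charge is real. \emph{Is an acyclic join any more expensive than the cartesian product of its edge cover?} The two have the same worst-case cost up to a constant factor, so an answer requires the leading term exactly. We find that term for every acyclic hypergraph with $\rho \ge 2$. To first order, checking the relations outside the cover is free. Delivering their tuples together with the results has a price, which can be read off the hypergraph.

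\subsection{Problem Definition} \label{sec:prob}

\noindent\textbf{Acyclic Joins.} Let $G = (V,E)$ be a hypergraph whose vertices are called \emph{attributes}. The hyperedges are non-empty and their union is $V$; they may repeat or contain one another. A \emph{tuple} $u$ over $U \subseteq V$ maps each attribute of $U$ to a \emph{value} from an ordered domain, and $u[U']$ is its projection on $U' \subseteq U$. A \emph{query} $Q$ on $G$ has, for each $e \in E$, a set $R(e)$ of tuples over $e$. Its result is
\[
  \join(Q) = \{\text{tuple $w$ over $V$} \mid w[e] \in R(e) \text{ for all } e \in E\}.
\]
The $|E|$ input tuples $w[e]$, one from each relation, are the \emph{witnesses} of $w$.

$G$ is \emph{acyclic} if it has a \emph{hyperedge tree}: a tree with node set $E$ in which the nodes containing any given attribute are connected. An \emph{edge cover} is a subset of $E$ whose union is $V$. It is \emph{optimal} if it has the smallest possible size, denoted by $\rho$.

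\head{Computation Model.} We work in the massively parallel computation (MPC) model \cite{bks17}. Every relation has at most $N$ tuples, and each of $p$ machines starts with $O(N/p)$ input tuples. In a \emph{round}, the machines compute locally and then exchange messages. Only incoming messages are charged. As in \cite{hy19}, an input tuple or an integer of $O(\log N)$ bits counts as one \emph{unit}; so does a projection of an input tuple. Values are indivisible. They can be compared and copied, but a machine possesses a value only if the value occurs in a tuple that the machine started with or received.

The \emph{total load} of an algorithm is the largest number of units received by one machine over the whole execution. With $O(1)$ rounds, this is within a constant factor of the usual per-round load. The latter has no meaningful leading constant, because spreading each round over two rounds halves it.

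Each result tuple must be reported by at least one machine. There are two ways to understand this requirement, and we treat both.
\begin{itemize}
  \item \textbf{Without witnesses.} A machine may report $w$ once it possesses the values of $w$. This is the output requirement of \cite{t22}.
  \item \textbf{With witnesses.} The machine must hold all the witnesses of $w$, where tuples of different relations count as different objects. This is the requirement on \emph{tuple-based} algorithms \cite{hy19,ht24}. It is the relevant one when, for instance, each input tuple has an annotation that must accompany the result.
\end{itemize}

\head{Math Conventions.} We assume $p \le N^{1-\epsilon}$ for a constant $\epsilon > 0$. The hypergraph is fixed, and the constants hidden in $O(\cdot)$ depend only on $G$ and $\epsilon$. We write $[x]$ for $\{1,\dots,x\}$.

\subsection{Previous Results}

\noindent\textbf{Optimal Exponents.} Koutris, Beame, and Suciu \cite{kbs16} derived from the AGM bound \cite{agm13} a load lower bound that equals $\Omega(N/p^{1/\rho})$ on acyclic hypergraphs. Hu \cite{h21} matched it with an algorithm that recurses on the hypergraph. Tao \cite{t22} analyzed a variant of her algorithm through canonical edge covers; see also the journal article \cite{ht24}. His bound is a constant times the \emph{induced load}
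\begin{equation} \label{eqn:induced}
  \max_j\, (M_j/p)^{1/j},
\end{equation}
where $M_j$ is the largest product of the sizes of $j$ relations drawn from distinct signature paths (defined in Section~\ref{sec:basic}).

Acyclicity is essential. There is a cyclic join with $\rho = 2$ on which tuple-based algorithms need load $\Omega(N/p^{1/3})$ \cite{h21,ht24}. For general joins, Frisk, Fan, and Koutris \cite{ffk26} achieve load $N/p^{1/\kappa}$ up to a polylogarithmic factor, where $\kappa$ is a parameter that equals $\rho$ on acyclic hypergraphs. None of these results determines a leading constant.

\head{Optimal Constants.} Afrati and Ullman \cite{au11} optimized the communication of the one-round hashing scheme now called HyperCube, including its constant. Their optimization is within that family of algorithms, whose load is balanced only when the data has little skew. In parallel linear algebra, tight constants are known for problems such as classical matrix multiplication \cite{abg22}. We know of no such result for acyclic joins on arbitrary data.

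\subsection{Our Contributions}

\noindent\textbf{Splittings.} A \emph{splitting} of $G$ is a family of $\rho$ non-empty sets $U_1,\dots,U_\rho \subseteq V$ such that no hyperedge intersects two of them. Every acyclic hypergraph has one, because it has $\rho$ attributes no two of which share a hyperedge \cite[Lemma 19]{dm14}. Let $\deg(U)$ be the number of hyperedges that intersect $U$. The \emph{splitting number} of $G$ is
\[
  \Delta = \max_{\text{splittings}}\ \prod_{i=1}^{\rho} \deg(U_i).
\]
The degrees in a splitting add up to at most $|E|$. Hence $\rho \le \rho\,\Delta^{1/\rho} \le |E|$.

\begin{example} \label{ex:path}
The path with hyperedges $X_0X_1, X_1X_2, \dots, X_{n-1}X_n$ has $\rho = \lfloor n/2 \rfloor + 1$. Since $d \le 2^{d-1}$ for every positive integer $d$, we have $\Delta \le 2^{n-\rho}$. The splitting $\{X_0\}, \{X_2\}, \{X_4\}, \dots$ attains this bound. \qed
\end{example}

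\noindent\textbf{Our Results.} Let $G$ be acyclic with $\rho \ge 2$, and let $F = \{f_1,\dots,f_\rho\}$ be any optimal edge cover, for example a canonical one. Put
\[
  N_i = |R(f_i)| \qquad\text{and}\qquad P = (N_1 N_2 \cdots N_\rho / p)^{1/\rho}.
\]
When the $N_i$ are comparable, the standard way to compute the cartesian product of the $R(f_i)$ sends each machine about $P$ tuples of each relation, or $\rho P$ in total.

\begin{theorem} \label{thm:upper}
Let $G$ be acyclic with $\rho \ge 2$, and let $p \le N^{1-\epsilon}$. There is a $\delta > 0$, depending only on $G$, such that every query on $G$ can be answered deterministically with total load at most
\begin{align*}
  \rho\, P + O(N/p^{1/\rho+\delta}) &\qquad \text{without witnesses,} \\
  \rho\,\Delta^{1/\rho}\, P + O(N/p^{1/\rho+\delta}) &\qquad \text{with witnesses.}
\end{align*}
The number of rounds depends only on $\epsilon$.
\end{theorem}

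\begin{theorem} \label{thm:lower}
Let $G$ and $F$ be as above. For all $N_1,\dots,N_\rho \in [N]$, there is a query on $G$ with $|R(f_i)| = N_i$ and no relation larger than $N$, on which every algorithm in the model of Section~\ref{sec:prob} has total load at least $\rho P - O(N/p)$ without witnesses, and at least $\rho\,\Delta^{1/\rho} P - O(N/p)$ with witnesses. This holds for any number of rounds.
\end{theorem}

In the worst case over relations of at most $N$ tuples, the optimal total loads are therefore
\[
  (\rho + o(1))\, \frac{N}{p^{1/\rho}}
  \qquad\text{and}\qquad
  (\rho\,\Delta^{1/\rho} + o(1))\, \frac{N}{p^{1/\rho}},
\]
respectively, as $p \to \infty$. For paths of three, four, and five relations, the constants with witnesses are $2\sqrt{2}$, $3\sqrt[3]{2}$, and $3\sqrt[3]{4}$. If $m$ is the total number of input tuples, the AM--GM inequality gives $\rho P \le m/p^{1/\rho}$. Without witnesses, the bound $O(m/p^{1/\rho})$ of \cite{h21,t22} thus improves to $(1+o(1))\, m/p^{1/\rho}$.

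These statements are asymptotic in $p$. Our $\delta$ is exponentially small in $|V|$, and we do not determine the second-order term. The two theorems agree to a factor $1+o(1)$ when $P$ dominates the error term, for instance when every $N_i$ is $\Theta(N)$. We exclude $\rho = 1$, where the load has the same order as a machine's initial share.

\head{Our Techniques.} We regard the relations of an edge cover as the axes of a grid. If each axis is sorted in an order taken from the hyperedge tree and is cut at suitable places, every cell needs few tuples from every relation. This gives a short proof of Tao's bound that uses no recursion and applies to every edge cover, canonical or not (Theorem~\ref{thm:grid}).

That grid still loses a constant factor, because a relation linking two axes can cost a cell as much as an axis does. We therefore also partition each attribute into a small number of classes, a number that grows rapidly towards the root of the tree. This adds a negligible number of cells, yet makes the linking relations negligible in almost all cells. Such a cell is essentially a cartesian product, and the relations still costly in it are bounded through a splitting. A moment bound shows that the exceptional cells need only $o(p)$ machines.

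Several ingredients are borrowed. Summits and signature paths are from \cite{t22}, and the division of a domain into heavy values and light intervals follows \cite{h21,t22}. Our attribute order is the reverse of a perfect elimination order \cite{ty84}. The numbers of classes play the role of HyperCube shares \cite{au11,bks17}. Reaching a relation through another one that contains its non-constant attributes is the idea behind the cleansing of \cite{t22} and the guards of \cite{ffk26}. Theorem~\ref{thm:lower} is the usual counting argument \cite{kbs16,hy19} on a suitable input; the main work is in Theorem~\ref{thm:upper}.

\section{Edge Covers as Coordinate Systems} \label{sec:cover}

In this section, $F = \{f_1,\dots,f_k\}$ is an arbitrary edge cover of an acyclic hypergraph $G$, and $T$ is a hyperedge tree rooted at an arbitrary node. A node counts as its own ancestor. Proofs not given in the text appear in the appendix.

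\subsection{Fundamental Definitions and Properties} \label{sec:basic}

\noindent\textbf{Attribute Order and Blocks.} For an attribute $X$, let $\summit(X)$ be the node of smallest depth that contains $X$. Order the attributes by non-decreasing depth of their summits, breaking ties arbitrarily, and write $X \prec Z$ if $X$ comes before $Z$.

Assign each attribute to a member of $F$ that contains it and has the smallest depth among such members. The attributes assigned to $f_i$ form the \emph{block} $V_i$, and the blocks partition $V$. Empty blocks are ignored; an optimal edge cover has none.

The \emph{signature path} $\sigp(f_i)$ consists of the nodes met when climbing from $f_i$ and stopping just before the next member of $F$. If there is no such member, the path extends to the root. Define $H_i = \{\summit(Z) \mid Z \in V_i\}$.

\begin{lemma} \label{lmm:order}
(a) If $X \prec Z$ and some hyperedge contains both, then $X \in \summit(Z)$.
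(b) $H_i \subseteq \sigp(f_i)$. Moreover, for each $g \in H_i$, the set $g \cap V_i$ is a non-empty prefix of $V_i$ under $\prec$.
\end{lemma}

\noindent\textbf{Pure and Mixed Attributes.} Fix a set $U \subseteq V$. An attribute $Z \in U \cap V_i$ is \emph{mixed} if it shares a hyperedge with some $Y \in U \setminus V_i$ such that $Y \prec Z$. Otherwise, $Z$ is \emph{pure}. For a hyperedge $e$ that intersects $U$, let $\last(e)$ be the last attribute of $e \cap U$. By Lemma~\ref{lmm:order}(a),
\begin{equation} \label{eqn:last}
  e \cap U \subseteq \summit(\last(e)).
\end{equation}
Let $E_i(U)$ be the set of hyperedges $e$ that intersect $U$ and for which $\last(e)$ is a pure attribute of $V_i$. A hyperedge that is in no $E_i(U)$ is a \emph{side hyperedge}. It either misses $U$ or has a mixed last attribute.

\begin{lemma} \label{lmm:split}
Every $e \in E_i(U)$ satisfies $e \cap U \subseteq V_i$. If $F$ is optimal, then $\prod_{i=1}^{\rho} |E_i(U)| \le \Delta$.
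\end{lemma}

\begin{example} \label{ex:run}
Root the path \ttt{AB}, \ttt{BC}, \ttt{CD}, \ttt{DE} at \ttt{AB}, order the attributes alphabetically, and take $(f_1,f_2,f_3) = (\ttt{AB},\ttt{BC},\ttt{DE})$. The blocks are $\{\ttt{A},\ttt{B}\}$, $\{\ttt{C}\}$, and $\{\ttt{D},\ttt{E}\}$, and $H_3 = \{\ttt{CD},\ttt{DE}\}$. For $U = V$, the attributes \ttt{C} and \ttt{D} are mixed, so \ttt{BC} and \ttt{CD} are side hyperedges. For $U = \{\ttt{A},\ttt{C},\ttt{E}\}$, all three attributes are pure, and the sets $E_i(U)$ are $\{\ttt{AB}\}$, $\{\ttt{BC},\ttt{CD}\}$, and $\{\ttt{DE}\}$. Their sizes multiply to $\Delta = 2$. \qed
\end{example}

\subsection{Grids} \label{sec:grid}

\noindent\textbf{Bins and Cells.} Given a query $Q$, \emph{axis} $i$ is the projection of $R(f_i)$ on $V_i$, and its elements are \emph{points}. A \emph{grid} partitions each axis into non-empty \emph{bins}. A \emph{cell} $B = (B_1,\dots,B_k)$ consists of one bin per axis. Each $w \in \join(Q)$ \emph{falls in} exactly one cell, namely the one with $w[V_i] \in B_i$ for all $i$.

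An attribute of $V_i$ is \emph{fixed} in $B_i$, and in $B$, if all the points of $B_i$ agree on it. Otherwise it \emph{varies}. Let $U(B)$ be the set of attributes that vary in $B$. Whenever a cell is under discussion, the notions of Section~\ref{sec:basic} refer to $U = U(B)$.

\head{Sources.} A \emph{source} for a hyperedge $e$ in a cell $B$ is a set of tuples, each defined at least on $e \cap U(B)$, such that every result falling in $B$ agrees on $e \cap U(B)$ with one of them. The \emph{$e$-probe} of a member $u$ is the tuple over $e$ that agrees with $u$ on $e \cap U(B)$ and takes the fixed values of $B$ elsewhere. Once a source is chosen, let $R(e,B)$ be the set of its $e$-probes that belong to $R(e)$.

The relation $R(e,B)$ is no larger than the source, and it contains $w[e]$ for every result $w$ falling in $B$. The queries $Q_B = \{R(e,B) \mid e \in E\}$ therefore satisfy
\begin{equation} \label{eqn:union}
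  \join(Q) = \bigcup_B \join(Q_B).
\end{equation}
If $e$ misses $U(B)$, we use the source whose only member is the empty tuple. The next construction provides small sources for the other hyperedges.

\head{Markers.} Sort axis $i$ lexicographically, comparing attributes in the order $\prec$. Take $g \in H_i$ and $u \in R(g)$. By Lemma~\ref{lmm:order}(b), the points that agree with $u$ on $g \cap V_i$ are consecutive. Insert into the sorted list two \emph{markers} of $u$ that enclose exactly these points. Their sort keys are $u[g \cap V_i]$ followed by $-\infty$ and by $+\infty$, respectively.

Our bins will be runs of consecutive points. A marker is \emph{inside} a bin if it lies between two points of that bin. For $Z \in U(B) \cap V_i$, let $\cand(Z,B)$ be the set of tuples of $R(\summit(Z))$ that have a marker inside $B_i$.

\begin{lemma} \label{lmm:cand}
If $Z \in U(B)$ and a result $w$ falls in $B$, then $w[\summit(Z)] \in \cand(Z,B)$. Consequently, $\cand(\last(e),B)$ is a source for every $e$ that intersects $U(B)$.
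\end{lemma}

\begin{proof}
Let $Z \in V_i$ and $g = \summit(Z)$. The point $w[V_i] \in B_i$ lies between the two markers of $w[g]$. As $Z$ varies, $B_i$ also has a point that differs from $w$ on $Z \in g \cap V_i$. That point does not lie between the two markers, so one of the markers is inside $B_i$. The second claim follows from \eqref{eqn:last}.
\end{proof}

\noindent\textbf{Cutting.} Suppose that the markers in a list have non-negative weights with total $W$. To \emph{cut with threshold $L$}, scan the list while keeping the running total $x$ of the weights, and cut at every marker at which $\lfloor x/L \rfloor$ increases. The maximal runs of points not separated by a cut are the bins. There are at most $W/L$ cuts, and the markers inside any one bin weigh less than $L$ altogether.

\begin{theorem} \label{thm:grid}
Let $F$ be any edge cover of an acyclic hypergraph, let $L \ge 1$, and let $W_i = \sum_{e \in \sigp(f_i)} |R(e)|$. Then $\join(Q)$ is the union of the results of at most $\prod_{i=1}^{k} (1 + 2W_i/L)$ queries, each of which uses at most $L$ tuples of every relation of $Q$.
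\end{theorem}

\begin{proof}
Give each marker weight 1 and cut every axis with threshold $L$. By Lemma~\ref{lmm:order}(b), axis $i$ has at most $2W_i$ markers and hence at most $1 + 2W_i/L$ bins. Every set $\cand(Z,B)$ has fewer than $L$ tuples. Now apply Lemma~\ref{lmm:cand} and \eqref{eqn:union}.
\end{proof}

\begin{example}
In Example~\ref{ex:run}, a tuple $(c,d) \in R(\ttt{CD})$ places its markers on axis 3, around the points whose \ttt{D}-value is $d$. If \ttt{D} varies in a cell, these markers single out fewer than $L$ tuples of $R(\ttt{CD})$. If \ttt{D} is fixed to $d$, all of $R(\ttt{CD})$ may agree with the bin. In that case, assuming that \ttt{C} varies, the tuples needed are found by appending $d$ to the fewer than $L$ \ttt{C}-values in $\cand(\ttt{C},B)$. \qed
\end{example}

Grids can be built in parallel by sorting. The next lemma covers the grid above and its refinement in Section~\ref{sec:config}. It also covers building grids for many queries on $G$ at once.

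\begin{lemma} \label{lmm:impl}
Let $n \ge N$ bound the total number of input tuples, markers, cells, and source members, the last counted over all cells and hyperedges. The grids and all the relations $R(e,B)$ can be computed deterministically with total load $O(n/p)$, in a number of rounds that depends only on $\epsilon$.
\end{lemma}

Take $L$ to be $N/p$ plus the induced load \eqref{eqn:induced} of the signature paths of $F$. Expanding the product in Theorem~\ref{thm:grid} shows that there are $O(1 + \sum_j M_j/L^j) = O(p)$ cells. Assigning $O(1)$ cells to each machine gives total load $O(L)$. This recovers the load bound of \cite{t22} and extends it to all edge covers.

\section{An MPC Algorithm} \label{sec:alg}

From now on, $F$ is optimal and $k = \rho \ge 2$. We assume that $p$ exceeds a sufficiently large constant depending on $G$. Otherwise, sending the input to one machine satisfies Theorem~\ref{thm:upper}.

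\subsection{Configurations and the Refined Grid} \label{sec:config}

\noindent\textbf{Parameters.} Define
\[
  r = p^{1/\rho}, \qquad
  K = \Big\lfloor r^{1/(10(\rho+1)^{|V|})} \Big\rfloor, \qquad
  b = \bigg\lceil \frac{K}{r} \prod_{i=1}^{\rho} \Big(N_i + \frac{N}{\sqrt{K}}\Big)^{1/\rho} \bigg\rceil, \qquad
  t = \frac{N}{b}.
\]
A bin will hold at most $b$ points, an axis will have $O(t)$ bins, and a typical cell will get about $K^\rho$ machines. Going through the attributes from last to first, define
\begin{equation} \label{eqn:shares}
  D_X = \prod_{X' \succ X} s_{X'} \qquad\text{and}\qquad s_X = (K^5 D_X)^\rho,
\end{equation}
where an empty product is 1. Let $S = \prod_{X \in V} s_X$.

\head{Classes.} For each attribute $X$, partition the domain into exactly $s_X$ \emph{classes}, each of which is a single value or is \emph{light}. A class is light if $O(N/s_X)$ input tuples have their $X$-value in it.

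To obtain the classes, sort the $X$-values of the $n_X \le |E|N$ input tuples that have one, keeping duplicates. Select every $\lceil 3n_X/s_X \rceil$-th entry. Each selected value is a class. So is each open interval that the selected values leave, and such an interval contains at most $3n_X/s_X$ entries. This makes at most $2s_X/3 + 1 \le s_X$ classes, which we pad with empty ones.

\head{Bins.} A \emph{configuration} $\eta$ of axis $i$ chooses a class for every attribute in $V_i$. For each $\eta$, build a separate list, sorted as in Section~\ref{sec:grid}. It contains
\begin{itemize}
  \item the points of axis $i$ whose values lie in the classes of $\eta$;
  \item two markers for each $g \in H_i$ and each $u \in R(g)$ whose values on $g \cap V_i$ lie in the classes of $\eta$.
\end{itemize}
On axis $i$, a tuple of $R(g)$ thus has markers in exactly $D(g,i) = \prod_{X \in V_i \setminus g} s_X$ lists. Give each of these markers the weight $1/(K \cdot D(g,i))$, so that they weigh $2/K$ in total. Cut each list with threshold $b$, and also cut it after every $b$-th point. The bins of all the lists together partition axis $i$.

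Each bin belongs to one configuration, so a cell prescribes a class for every attribute. We narrow the sets $\cand(Z,B)$ accordingly. For $Z \in U(B) \cap V_i$, a tuple of $R(\summit(Z))$ now belongs to $\cand(Z,B)$ if it has a marker inside $B_i$ \emph{and} all its values lie in the classes prescribed by $B$. Lemma~\ref{lmm:cand} remains true. Indeed, the values of a result $w$ falling in $B$ lie in the prescribed classes. Hence $w[\summit(Z)]$ passes the new test and has markers in the list of $B_i$, where the same proof applies.

\head{Sources and Cell Types.} In a cell $B$, we choose the following sources.
\begin{itemize}
  \item For $e \in E_i(U(B))$, we use the bin $B_i$, which is a source by Lemma~\ref{lmm:split}.
  \item For a side hyperedge $e$ that intersects $U(B)$, we use $\cand(\last(e),B)$.
  \item For a hyperedge that misses $U(B)$, we use the empty tuple.
\end{itemize}
Let $\lambda(B)$ be the size of the largest source of the second kind divided by $b$, or 0 if there is no such source. The cell is \emph{regular} if $\lambda(B) \le 1/K^2$, and \emph{crowded} otherwise.

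The algorithm computes all the relations $R(e,B)$ using Lemma~\ref{lmm:impl}. It then handles all cells in parallel, on disjoint sets of machines.

\subsection{Solving a Regular Cell} \label{sec:regular}

Write $E_i = E_i(U(B))$ and $d_i = |E_i|$. Divide each bin $B_i$ into $q_i$ \emph{slices} of at most $\lceil b/q_i \rceil$ points, where
\begin{equation} \label{eqn:q}
  q_i = \begin{cases}
    K & \text{without witnesses,} \\
    \lfloor d_i K/\Delta^{1/\rho} \rfloor + 1 & \text{with witnesses.}
  \end{cases}
\end{equation}
Allocate one machine to each of the $\prod_i q_i$ combinations of slices. Send $R(e,B)$ to all these machines for every side hyperedge $e$.

\head{With Witnesses.} For each $i \in [\rho]$ and $e \in E_i$, a machine also receives the tuples of $R(e,B)$ that are $e$-probes of points in its slice of $B_i$. It reports the join of the relations that it has been sent.

Everything reported is in $\join(Q)$. Conversely, let a result $w$ fall in $B$. For $e \in E_i$, the witness $w[e]$ is the $e$-probe of $w[V_i]$. So the machine whose slices contain $w[V_1],\dots,w[V_\rho]$ receives all the witnesses of $w$.

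\head{Without Witnesses.} A point of $B_i$ \emph{survives} in $B$ if its $e$-probe belongs to $R(e)$ for every $e \in E_i$. Besides the side relations, a machine receives only the surviving points of its slices. It forms every tuple $w$ made of one such point per slice, and reports $w$ if $w[e] \in R(e,B)$ for all side hyperedges $e$.

Any $w \in B_1 \times \dots \times B_\rho$ takes the fixed values of $B$. Hence, for $e \in E_i$, the projection $w[e]$ is the $e$-probe of $w[V_i]$. It follows that the tuples reported are exactly the results falling in $B$.

\subsection{Solving a Crowded Cell} \label{sec:crowded}

Apply Theorem~\ref{thm:grid} to the query $Q_B$, with the same $F$ and $T$ and with $L = b/K^2$. Send each resulting query to a machine of its own, which reports that query's result. The machine holds all the witnesses, so this procedure serves both output requirements.

\section{Analysis of the Algorithm} \label{sec:analysis}

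This section proves Theorem~\ref{thm:upper}. Correctness was shown above. It remains to verify that $p$ machines suffice and to bound what they receive.

We first record some facts about the parameters. By \eqref{eqn:shares}, $K^5 s_X D_X = (K^5 D_X)^{\rho+1}$ for every $X$. Iterating over the attributes gives $K^5 S = K^{5(\rho+1)^{|V|}} \le \sqrt{r}$. Since $N \ge p \ge r^2$, the definition of $b$ gives $N/r \le b \le 3KN/r$, that is, $r/(3K) \le t \le r$. Therefore
\begin{equation} \label{eqn:params}
  K \le S, \qquad S^2 \le r/K^{10} \le t \le r, \qquad 1 \le b/K^2 \le 3N/(rK).
\end{equation}

\subsection{Number of Bins}

\begin{lemma} \label{lmm:bins}
(a) Axis $i$ has at most $(N_i + 3|E|N/K)/b = O(t)$ bins.
(b) Fix $Y \in V_j$ and a class of $Y$. Among the bins of axis $j$ whose configuration chooses this class, $Y$ varies in only $O(t/s_Y)$.
\end{lemma}

\begin{proof}
A list with $a$ points and marker weight $W$ yields at most $1 + (a+W)/b$ bins.

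For (a), axis $i$ has at most $N_i$ points, and its markers weigh at most $2|E|N/K$. By \eqref{eqn:params}, the number of its lists is at most $S \le t/K = N/(Kb)$. Summing over the lists gives the claim.

For (b), $Y$ cannot vary if the class is a single value, so suppose that the class is light. At most $S \le t/s_Y$ lists choose it. They hold $O(N/s_Y)$ points, since each point is the projection of a tuple of $R(f_j)$. To bound their marker weight, consider $g \in H_j$.
\begin{itemize}
  \item If $Y \in g$, only $O(N/s_Y)$ tuples of $R(g)$ have markers in these lists, and each contributes weight at most $2/K$.
  \item If $Y \notin g$, each tuple of $R(g)$ has exactly a $1/s_Y$ fraction of its axis-$j$ markers in these lists. Their weight is at most $2N/(K s_Y)$ over all of $R(g)$.
\end{itemize}
The lists thus have marker weight $O(N/s_Y)$, and they yield $O(t/s_Y)$ bins.
\end{proof}

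\subsection{A Moment Bound for the Side Hyperedges}

The number of machines needed by a crowded cell grows like $\lambda(B)^\rho$. It is therefore not enough to know that $\lambda(B)$ is small on average. The rapid growth in \eqref{eqn:shares} is what controls the $\rho$-th moment.

\begin{lemma} \label{lmm:moment}
$\sum_B \lambda(B)^\rho = O(p/K^{4\rho+1})$, where the sum is over all cells.
\end{lemma}

\begin{proof}
If $\lambda(B) > 0$, then $\lambda(B) = |\cand(Z,B)|/b$ for an attribute $Z$ that is mixed in $B$. By Lemma~\ref{lmm:order}(a), $\summit(Z)$ then contains an attribute $Y \prec Z$ that varies in $B$ and belongs to another block. There are $O(1)$ possible pairs $(Y,Z)$, so we may treat one pair at a time.

Fix $Z \in V_i$, $g = \summit(Z)$, and $Y \in g \cap V_j$ with $j \ne i$ and $Y \prec Z$. Let $\mathcal{B}$ be the set of cells in which both $Y$ and $Z$ vary. Put $x_B = |\cand(Z,B)|/b$ for $B \in \mathcal{B}$. We will bound the maximum and the sum of the $x_B$.

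By Lemma~\ref{lmm:order}(b), all the attributes of $V_i \setminus g$ come after $Z$, so $D(g,i) \le D_Z$. Each tuple of $\cand(Z,B)$ thus has a marker of weight at least $1/(K D_Z)$ inside $B_i$. The markers inside $B_i$ weigh less than $b$, whence
\begin{equation} \label{eqn:max}
  x_B \le K D_Z.
\end{equation}

Next, fix $u \in R(g)$ and count the cells $B \in \mathcal{B}$ with $u \in \cand(Z,B)$. The tuple $u$ has at most $2D_Z$ markers on axis $i$, each inside at most one bin. This leaves at most $2D_Z$ choices for $B_i$. The configuration of $B_j$ must choose the class of $u(Y)$, and $Y$ must vary in $B_j$. By Lemma~\ref{lmm:bins}(b), this leaves $O(t/s_Y)$ choices for $B_j$. Each of the other $\rho - 2$ bins has $O(t)$ choices. Summing over the at most $N = tb$ tuples $u$ gives
\begin{equation} \label{eqn:sum}
  \sum_{B \in \mathcal{B}} x_B = O(t^\rho D_Z/s_Y).
\end{equation}

Since $Y \prec Z$, we have $s_Y = (K^5 D_Y)^\rho \ge K^{5\rho} D_Z^\rho$. Combining this with \eqref{eqn:max}, \eqref{eqn:sum}, and $t^\rho \le p$,
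\[
  \sum_{B \in \mathcal{B}} x_B^\rho
  \le (K D_Z)^{\rho-1} \sum_{B \in \mathcal{B}} x_B
  = O\Big(\frac{t^\rho K^{\rho-1} D_Z^\rho}{s_Y}\Big)
  = O\Big(\frac{p}{K^{4\rho+1}}\Big). \qedhere
\]
\end{proof}

\subsection{Total Number of Machines}

By Lemma~\ref{lmm:bins}(a) and the definition of $b$, the number of cells is at most
\begin{equation} \label{eqn:cells}
  \frac{p}{K^\rho} \prod_{i=1}^{\rho} \frac{N_i + 3|E|N/K}{N_i + N/\sqrt{K}}
  \ \le\ \frac{p}{K^\rho}\Big(1 - \frac{1}{4\sqrt{K}}\Big).
\end{equation}
The inequality holds once $\sqrt{K} \ge 6|E|$. In each fraction of the product, the denominator is then at most $2N$ and exceeds the numerator by at least $N/(2\sqrt{K})$.

Without witnesses, a regular cell uses $K^\rho$ machines. With witnesses, \eqref{eqn:q} and Lemma~\ref{lmm:split} show that it uses at most
\[
  \prod_{i=1}^{\rho} \Big(\frac{d_i K}{\Delta^{1/\rho}} + 1\Big)
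  = \frac{\prod_i d_i}{\Delta}\, K^\rho + O(K^{\rho-1})
  \le K^\rho\, (1 + O(1/K)).
\]

In a crowded cell, every relation of $Q_B$ has at most $(1+\lambda(B))\,b$ tuples. This is at most $2K^2 \lambda(B)\, b$, because $\lambda(B) > 1/K^2$. Theorem~\ref{thm:grid} with $L = b/K^2$ thus produces $O((K^4 \lambda(B))^\rho)$ queries. By Lemma~\ref{lmm:moment}, all the crowded cells together use $O(p/K)$ machines.

The total number of machines is at most
\[
  p\,\Big(1 - \frac{1}{4\sqrt{K}}\Big)(1 + O(1/K)) + O(p/K),
\]
which is at most $p$ when $K$ is sufficiently large.

\subsection{Total Load}

Let $\Gamma = N/(r K^{1/(2\rho)})$. Then $\Gamma = \Theta(N/p^{1/\rho+\delta})$ for $\delta = 1/(20\rho^2(\rho+1)^{|V|})$. By \eqref{eqn:params}, the quantities $1$, $b/K^2$, and $NS/p$ are all $O(\Gamma)$. For the last of these, note that $p \ge r^2$ and $SK \le r$.

\head{Building the Grids.} The refined grid has $O(NS)$ markers. The sources of a cell $B$ have total size $O((1+\lambda(B))\,b) = O((1+\lambda(B)^\rho)\,b)$. By \eqref{eqn:cells}, Lemma~\ref{lmm:moment}, and $\rho \ge 2$, these sizes add up to $O(pb/K^2)$.

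The same bound holds for the number of input tuples and markers in the grids of Section~\ref{sec:crowded}. Those grids have $O(p)$ cells in all, and each of their sources has size at most $b/K^2$. Hence Lemma~\ref{lmm:impl} applies to both stages with $n = O(NS + pb/K^2)$, and the total load is $O(\Gamma)$.

\head{Delivery.} One more round sends the tuples and points to the machines that report results. A machine of a crowded cell receives $O(b/K^2) = O(\Gamma)$ units. A machine of a regular cell receives $O(1 + \lambda(B)\,b) = O(\Gamma)$ units for the side hyperedges. For its slices, it receives at most
\begin{align*}
  \rho\,\lceil b/K \rceil &\le \rho\, b/K + O(1) && \text{units without witnesses,} \\
  \textstyle\sum_i d_i \lceil b/q_i \rceil &\le \rho\,\Delta^{1/\rho}\, b/K + O(1) && \text{units with witnesses.}
\end{align*}
Finally, $\prod_i (N_i + N/\sqrt{K}) \le \prod_i N_i + (2N)^\rho/\sqrt{K}$. The $\rho$-th root is subadditive, so $b/K \le P + 2\Gamma + 1$. This gives both bounds of Theorem~\ref{thm:upper}. The algorithm consists of two applications of Lemma~\ref{lmm:impl}, the allocation of machines described at the end of Appendix~\ref{app:impl}, and the delivery round. Its number of rounds therefore depends only on $\epsilon$. \qed

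\section{The Matching Lower Bound}

We now prove Theorem~\ref{thm:lower}. Take a splitting $U_1,\dots,U_\rho$ that attains $\Delta$. Its sets are disjoint, because every attribute lies in some hyperedge. Each $U_i$ intersects a member of $F$, and no member intersects two of them. As $|F| = \rho$, we can renumber the sets so that $f_i$ intersects $U_i$.

We use the value 0 and the values $(i,j)$ for $i \in [\rho]$ and $j \in [N_i]$. For $x \in [N_1] \times \dots \times [N_\rho]$, let $w_x$ be the tuple over $V$ that takes the value $(i,x_i)$ on every attribute of $U_i$, and 0 outside the splitting. Define $R(e)$ as the set of all the projections $w_x[e]$. This relation has $N_i$ tuples if $e$ intersects $U_i$, and one tuple if $e$ intersects none of the sets. The sizes are thus as required, and every $w_x$ is a result.

In any correct execution, some machine reports at least $N_1 \cdots N_\rho/p = P^\rho$ of the tuples $w_x$. Let $n_i$ be the number of distinct coordinates $x_i$ among them. Then $\prod_i n_i \ge P^\rho$.

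The machine possesses at least $\sum_i n_i$ distinct non-zero values. An input tuple, or a projection of one, contains at most one distinct non-zero value. By the AM--GM inequality, the number of tuples that the machine started with or received is at least $\sum_i n_i \ge \rho P$.

If witnesses are required, the machine holds $n_i$ tuples from each of the $\deg(U_i)$ relations whose hyperedges intersect $U_i$. No relation is counted for two different $i$. The number of these tuples is
\[
  \sum_{i=1}^{\rho} \deg(U_i)\, n_i
  \ \ge\ \rho \Big(\prod_{i=1}^{\rho} \deg(U_i)\, n_i\Big)^{1/\rho}
  \ \ge\ \rho\,\Delta^{1/\rho} P.
\]
In both cases, the machine started with only $O(N/p)$ tuples and received the rest. \qed

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lmm:order}}

The nodes containing an attribute $X$ form a connected subtree whose top node is $\summit(X)$. Hence, if $X \in e$ and $g$ is an ancestor of $e$,
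\begin{equation} \label{eqn:depth}
  X \in g \quad\Longleftrightarrow\quad \text{$\summit(X)$ is no deeper than $g$.}
\end{equation}

For (a), let $e$ contain both $X$ and $Z$. The node $g = \summit(Z)$ is an ancestor of $e$. Since $X \prec Z$, the summit of $X$ is no deeper than $g$. By \eqref{eqn:depth}, $X \in g$.

For (b), let $g = \summit(Z)$ with $Z \in V_i$. Every node on the path from $f_i$ up to $g$ contains $Z$. Among the members of $F$ containing $Z$, the node $f_i$ has the smallest depth, so no other node of this path is in $F$. Thus $g \in \sigp(f_i)$. Applying \eqref{eqn:depth} with $e = f_i$ shows that $g \cap V_i$ consists of the attributes of $V_i$ whose summits are no deeper than $g$. This is a prefix of $V_i$, and it contains $Z$. \qed

\section{Proof of Lemma~\ref{lmm:split}}

Let $e \in E_i(U)$. Every attribute of $e \cap U$ other than $\last(e)$ precedes $\last(e)$ and shares the hyperedge $e$ with it. Since $\last(e)$ is pure, all these attributes belong to $V_i$.

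The second claim is trivial if some $E_i(U)$ is empty, so assume otherwise. Let $U_i$ be the set of pure attributes in $U \cap V_i$. Each $e \in E_i(U)$ intersects $U_i$, because it contains $\last(e)$. Thus $U_i \ne \emptyset$ and $\deg(U_i) \ge |E_i(U)|$. If a hyperedge contained attributes from both $U_i$ and $U_j$ with $i \ne j$, the later of the two attributes would be mixed. Therefore $U_1,\dots,U_\rho$ is a splitting, and $\prod_i |E_i(U)| \le \prod_i \deg(U_i) \le \Delta$. \qed

\section{Proof of Lemma~\ref{lmm:impl}} \label{app:impl}

\noindent\textbf{Primitives.} Consider $O(n)$ records of $O(1)$ units each, spread evenly over the machines, where $n \ge N \ge p^{1/(1-\epsilon)}$. The following operations can be performed deterministically with load $O(n/p)$, in a number of rounds depending only on $\epsilon$ (see \cite{g99,gsz11} and Section 2 of \cite{hyt19,hy19}):
\begin{itemize}
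  \item sorting;
  \item prefix sums under an associative operator, and hence numbering and aggregating the records of each key;
  \item multi-search, which finds for every record of one set its predecessor, or its match, in another set.
\end{itemize}
An equi-join of two tables has the same cost if its input and output have $O(n)$ records. To see this, number the records of each key in both tables, and take prefix sums of the output sizes of the keys. Each machine takes charge of $O(n/p)$ output positions. One multi-search converts each position into a key and two record numbers, and two more fetch the records.

\head{Construction.} In each step below, all the attributes, hyperedges, and axes are processed together, by adding their names to the keys. Several queries are processed together in the same way. For the grid of Theorem~\ref{thm:grid}, Step 1 is skipped and each attribute has a single class.
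\begin{enumerate}
  \item Count the relation sizes to obtain the parameters. Sort and number the values of each attribute to find the class boundaries. Use multi-search, followed by a sort on tuple identifiers, to label each tuple with the classes of its values.
  \item Create the points and markers locally, and remove duplicate points. Sort by axis, configuration, and lexicographic key. Prefix sums give the cuts and number the bins; multiplying the weights and the threshold by $KS$ makes them integers in the refined grid. A marker is inside a bin exactly when the nearest points on its two sides both belong to that bin. The minimum and maximum of each attribute within a bin reveal the fixed attributes and their values.
  \item Number the cells by their tuples of bin numbers and divide them evenly among the machines. Use multi-search to attach to each cell the classes and fixed values of its bins. This determines $U(B)$ and the sources that the cell needs.
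  \item From the markers inside bins, form the distinct triples $(Z, u, B_i)$ such that $Z \in V_i$ and $u \in R(\summit(Z))$ has a marker inside $B_i$. Join them with the cells that use $\cand(Z,B)$ as a source. The join key consists of $Z$, the bin $B_i$, and the classes of the attributes of $\summit(Z)$. Sources that are bins are obtained by joining the points with the cells on the bin number. These joins output exactly the source members, so their outputs have size $O(n)$.
  \item Form the probes locally, and use multi-search to fetch the equal tuples of $R(e)$. Removing duplicates gives the relations $R(e,B)$.
\end{enumerate}
The number of primitive operations is an absolute constant, which proves the lemma. \qed

\head{Allocating the Machines.} The algorithm of Section~\ref{sec:alg} needs a constant number of further operations on the same records. Aggregation gives $\lambda(B)$ and the surviving points of each cell. The rank of a point in its bin determines its slice, and the tuples fetched for that point are tagged with the slice. Prefix sums over the cells assign disjoint ranges of machines, and multi-search attaches each range to the records of its cell.

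The holder of a record can then compute all its destinations. In the delivery round, it sends them the tuple or point alone, which is one unit. Each destination also receives $O(1)$ units describing its cell.

\end{document}
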